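# Two Projection Thresholds for Sparse Linear Bandits under High Dimensional Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sparse linear contextual bandits whose $d$-dimensional features are seen only through $m$ linear projections. The projections may be chosen adaptively and applied to all past samples. For two arms, bounded iid contexts, constant sparsity $s\ge 3$, and an inverse-polylogarithmic lower bound on the eigenvalues of the feature covariance, we determine the minimax regret up to logarithmic factors, outside two polylogarithmic windows in $m$. For horizons $T\ge d^2$, it is $T$ when $m\ll\sqrt d$, $(dT)^{2/3}/m$ when $\sqrt d\ll m\ll d^{2/3}$, and $d\sqrt T/m$ when $d^{2/3}\ll m\ll d$. We also consider learners that see the full features in rounds of uniformly random play, as the LRP-Bandit algorithm of Wang, Wei, and Yao does. They suffer regret $\tilde\Omega(T^{2/3})$ whenever $m\ll d/T^{1/3}$. None of the lower bounds uses a computational assumption.

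## CCS CONCEPTS

• **Theory of computation** → *Online learning algorithms; Regret bounds.*

## KEYWORDS

Contextual Bandit, Random Projection, Feature Selection, Lower Bound

## 1 INTRODUCTION

Projection is a common way to make high-dimensional bandits affordable. Wang, Wei, and Yao [26] combine it with feature selection. Their LRP-Bandit runs the Lasso on samples from rounds of random play, keeps the selected features, and randomly projects the rest. Every other sample enters the algorithm only through these few coordinates. They report regret $\tilde O(T^{2/3})$ and compare it with the lower bound of Hao, Lattimore, and Wang [12].

That lower bound uses a large action set. With two arms and unrestricted access to the features, regret $\tilde O(\sqrt{sT})$ follows by applying [22] to a net of sparse vectors. Two questions therefore remain. Can better projections improve on $T^{2/3}$? And can the selection step be moved into the projected space, so that no full-dimensional estimation is left?

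**Main Contributions:** We answer both questions in terms of the total number $m$ of projection directions. We work with two arms, bounded iid contexts, constant sparsity $s\ge3$, and an inverse-polylogarithmic eigenvalue bound.

First, for $m\le cd$ with $c$ a small constant, every learner with the information pattern of LRP-Bandit has worst-case regret $\tilde\Omega(\min\{T^{2/3},\sqrt{Td/m}\})$ (Theorem 3.6). Better projections cannot lower the exponent unless $m$ exceeds $d/T^{1/3}$.

Second, for learners that see projections only, the optimal exponent of $T$ changes at two thresholds (Table 1). Below $\sqrt d$ directions, regret is linear up to a logarithmic factor. Between $\sqrt d$ and $d^{2/3}$, the exponent is $2/3$ even when $T\gg d$. Above $d^{2/3}$, it is $1/2$ for long horizons. Selection alone and data-independent projection alone each need $\Omega(d)$ directions to learn. Combining them, as [26] advocates, gives a quadratic saving, and no adaptive scheme saves more.

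**Table 1: Minimax regret with $m$ directions, up to logarithmic factors, for $L=d/m\le T$ under the assumptions above (Theorem 4.7).**

| Directions | Minimax regret | Value for $T\ge d^2$ |
|---|---|---|
| $m\ll\sqrt d$ | $T$ | $T$ |
| $\sqrt d\ll m\ll d^{2/3}$ | $L^{2/5}T^{3/5}+(dT)^{2/3}/m$ | $(dT)^{2/3}/m$ |
| $d^{2/3}\ll m\ll d$ | $\min\{L^{2/5}T^{3/5},\,L\sqrt T\}$ | $d\sqrt T/m$ |

**Related Literature:** Fixed random projections have been analyzed for regression [19] and bandits [27], with a bias term that does not vanish with the sample size. Kasiviswanathan and Rudelson [14] treat sparse regression from compressed features under a stable-rank condition. In limited-attribute learning [10, 13], new coordinates may be read from every sample, whereas our budget covers the whole run. Sketches that combine different samples, such as frequent directions [17] and the sketches in [18], are outside our model.

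The closest access model is transpose-free linear algebra [11]: our learner can compute $Xq$ for the data matrix $X$, but cannot multiply by $X^\top$. Dereziński, Epperly, and Meyer [9] show that general linear systems need a linear number of such products. To our knowledge, the two thresholds for sparse targets and the resulting regret bounds are new.

Several ingredients are borrowed. The costly informative arm comes from [12]. Nearly dependent features are a known obstacle in sparse regression [7, 15, 28]. Our treatment of adaptive queries follows [4, 6], with a one-sided likelihood bound as in [8]. The $(m/d)^2$ scaling of covariance information appears in [5]. The algorithms use precision sampling [3], fully corrective greedy steps [21], deflation before sketching [20], restarts [2], optimal design [16], and inverse gap weighting [1, 22].

## 2 PROBLEM STATEMENT AND PRELIMINARIES

In round $t\le T$, a context $(x_{t,1},\dots,x_{t,K})\in(\mathbb R^d)^K$ is drawn iid from an unknown law. The learner plays an arm $a_t$ and receives $y_t=x_{t,a_t}^\top\beta^*+\epsilon_t$. The noise is iid, 1-subgaussian, and independent of the contexts. The regret is
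$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\Big(\max_a x_{t,a}^\top\beta^*-x_{t,a_t}^\top\beta^*\Big).$$

**A.1:** $\|x_{t,a}\|_\infty\le1$, $\|\beta^*\|_1\le1$, and $\|\beta^*\|_0\le s$.

**A.2:** $\frac1K\sum_a\mathbb E[x_{t,a}x_{t,a}^\top]\succeq\kappa I$.

Assumption A.2 implies the compatibility condition of [26], so our lower bounds also hold under that condition.

An *$m$-projection learner* knows $T,s,\kappa$ and keeps a list of at most $m$ directions $q\in\mathbb R^d$. It may append a direction at any moment, based on everything it has seen, and never deletes one. Besides its rewards, it sees $q^\top x_{t',a}$ for every listed $q$, every arm, and every round $t'$ up to and including the current one. Selecting feature $j$ means listing $e_j$.

An *$m$-hybrid learner* may also declare a round to be *random* before its context is drawn. It then sees the whole context and plays a uniformly random arm. LRP-Bandit with at most $s$ selected and $m'$ projected features per epoch is a hybrid learner with $m=O((s+m')\log T)$.

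Throughout, $d,T\ge2$, $m\le d$, $L=d/m$, and $\ell=\log(dT)$. The letters $c$ and $C$ denote small and large absolute constants, and $\tilde O$ hides powers of $\ell$. "With high probability" (whp) means failure probability at most $(dT)^{-10}$. Unmarked norms are Euclidean or spectral. We set $\alpha=C\ell$ and $\kappa_0=1/(8\alpha^2)$.

## 3 REGRET LOWER BOUNDS

§3.1 shows that adaptive projections cannot locate a hidden pair of features. §3.2 builds bandit instances around that pair, and §3.3 derives the regret bounds.

### 3.1 Hiding a Pair of Features

Draw distinct $j,j'\in[d]$ and signs $\sigma,\sigma'$ uniformly. For $\eta\in(0,1]$, put
$$\theta=\frac{\sigma e_j+\sigma'e_{j'}}{\sqrt2},\qquad B_\eta=I-(1-\eta)\sigma\sigma'(e_je_{j'}^\top+e_{j'}e_j^\top).$$
Then $B_\eta\theta=\eta\theta$, so the two features nearly cancel when $\eta$ is small.

A *block* of type $(r,\eta,\rho)$, with $0\le\rho\le\sqrt\eta$, consists of $r$ independent centered Gaussian rows $(w,v)\in\mathbb R\times\mathbb R^d$ satisfying
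$$\mathbb Ew^2=1,\qquad \mathbb Evv^\top=B_\eta,\qquad \mathbb Ewv=\rho\theta .$$
A query algorithm faces several blocks that are independent given $\theta$. It adaptively picks orthonormal $q_1,\dots,q_m$ and sees $q_i^\top v$ for every row. We use three kinds of block.

| Kind | Additional information shown | Weight |
|---|---|---|
| Ordinary | all labels $w$ | $r\big(\rho^2/L+(1-\eta)^2/L^2\big)$ |
| Metered ($\eta=1$, $r\le T$) | at most $n$ labels, on request | $n\rho^2\ell/L$ |
| Open ($\eta=1$, $\rho\le1/4$) | all rows in full | $r\rho^2$ |

Let $\mathbb P$ be the joint law of $(j,j')$, the algorithm's internal randomness, and its observations. Let $\mathbb Q$ be the same law when all rows are $N(0,I_{d+1})$, independently of $(j,j')$.

**Lemma 3.1.** *If the weights sum to $\mathcal I$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le C(\mathcal I+1/L)$.*

*Proof.* Fix the internal randomness. Let $A$ have rows $q_i^\top$, and put $u=Ae_j$, $u'=Ae_{j'}$.

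**Step 1: Likelihood ratio.** For a fixed $A$, the vector $(w,Av)$ has covariance $I+E$, where $E=E_1+E_2$ and
$$E_1=\rho\begin{pmatrix}0&(A\theta)^\top\\A\theta&0\end{pmatrix},\qquad E_2=-(1-\eta)\sigma\sigma'\begin{pmatrix}0&0\\0&uu'^\top+u'u^\top\end{pmatrix}.$$
Given the past, each new observation has the conditional law it would have if the queries and requests so far had been fixed in advance. The density of a transcript is therefore the nonadaptive density at the realized queries and requests.

Let $\mathcal G=\{\|u\|,\|u'\|\le1/8\}$. Markov's inequality gives $\mathbb Q(\mathcal G^c)\le128/L$, and $\|E\|\le1/4$ on $\mathcal G$. For an ordinary block, let $W$ be the sum of the outer products of its observed rows. We have $\log\det(I+E)\le\operatorname{tr}E$ and $I-(I+E)^{-1}\succeq E-2E^2$. So on $\mathcal G$ the block's log-likelihood ratio satisfies
$$-\tfrac r2\log\det(I+E)+\tfrac12\operatorname{tr}\big[(I-(I+E)^{-1})W\big]\ \ge\ \tfrac12\operatorname{tr}[E(W-rI)]-\operatorname{tr}(E^2W).\tag{1}$$
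For a metered block, rows without a label have likelihood ratio one, and (1) applies to the remaining rows. For an open block, (1) applies with $I_d$ in place of $A$.

**Step 2: Averaging the signs.** For a fixed transcript and fixed $j,j'$, the matrix $E$ has mean zero over $\sigma,\sigma'$. Since $e^z\ge1+z$, we get $d\mathbb P/d\mathbb Q\ge1-\sum_{\rm blocks}\mathbb E_{\sigma,\sigma'}\operatorname{tr}(E^2W)$ on $\mathcal G$. Hence, with independent uniform signs under $\mathbb Q$,
$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}\Big(1-\frac{d\mathbb P}{d\mathbb Q}\Big)_+\le\mathbb Q(\mathcal G^c)+\sum_{\rm blocks}\mathbb E_{\mathbb Q}\operatorname{tr}(E^2W).$$

**Step 3: Averaging the positions.** We use $E^2\preceq2E_1^2+2E_2^2$ and
$$(uu'^\top+u'u^\top)^2\preceq2\|u'\|^2uu^\top+2\|u\|^2u'u'^\top .$$
For every fixed $A$, averaging over the hidden pair gives
$$\mathbb EE_1^2=\frac{\rho^2}d\operatorname{diag}(m,I_m),\qquad \mathbb EE_2^2\preceq\frac{8(1-\eta)^2m}{d^2}\operatorname{diag}(0,I_m).$$
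These bounds do not depend on $A$. Ordinary and open blocks have $\mathbb E_{\mathbb Q}W=rI$, so each contributes at most 16 times its weight. A metered block contributes at most $(n\rho^2/d)\,\mathbb E_{\mathbb Q}\max_{\rm rows}(mw^2+\|Av\|^2)\le Cn\rho^2\ell/L$. □

The first threshold needs a variant with a full-rank covariance. Let $V$ be a standard Gaussian $r\times d$ matrix and let $\Sigma=I+V^\top V/r$. After $i$ queries, the algorithm is shown the exact $\Sigma$-Gram matrix of $(\theta,q_1,\dots,q_i)$. Under $\mathbb Q$, it is instead shown the leading principal submatrices of $I+W/r$, where $W=Y^\top Y$ and $Y$ is a standard Gaussian $r\times(m+1)$ matrix.

**Lemma 3.2.** *If $r\ge200m$, this experiment has $\mathrm{TV}(\mathbb P,\mathbb Q)\le Cr/L+2e^{-cr}$.*

*Proof.* Write the observed Gram matrix as $I+W/r$, and let $E$ be as above with $\eta=\rho=1$. For fixed queries and fixed $\theta$, the matrix $W-rE$ is Wishart with $r$ degrees of freedom and scale $I+E$.

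Adaptivity again leaves the density unchanged. Given $V\theta,Vq_1,\dots,Vq_{i-1}$, the vector $Vq_i$ has its nonadaptive conditional law. By rotation invariance, the law of the new inner products depends on those vectors only through their Gram matrix.

By the Wishart density formula, the log-likelihood ratio is the left side of (1) plus
$$\tfrac{r-m-2}2\log\det(I-rW^{-1}E)+\tfrac r2\operatorname{tr}[(I+E)^{-1}E].$$
The event $\frac r2I\preceq W\preceq2rI$ has $\mathbb Q$-probability at least $1-2e^{-cr}$. On its intersection with $\mathcal G$, apply $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$. The log-likelihood ratio is then at least a linear function of $E$ minus $5r\|E\|_F^2$. Since $\mathbb E_{\mathbb Q}\|E\|_F^2=2/L$, the argument of Step 2 completes the proof. □

### 3.2 Hard Instances

All instances have $K=2$, three nonzero coefficients, and standard Gaussian noise. We add one coordinate $e_0$; replacing $d$ by $d-1$ changes only constants. For $\psi\le1/(3\alpha)$, let
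$$\beta^*=\tfrac12e_0+\alpha\psi\theta,$$
so that $\|\beta^*\|_1\le1$. Each round has one of two types, each with probability $1/2$.

- An *anchor round* has arms $e_0$ and $-e_0+g/\alpha$.
- A *hard round* has arms $x/\alpha$ and $-x/\alpha$, where $x\sim N(0,\Sigma)$.

We take either $g=0$ and $\Sigma\succeq I$, or a fresh $g\sim N(0,I_d)$ in each anchor round. The learner is told the type of each round. We may then assume that it uses exactly $m$ orthonormal directions in $\mathbb R^d$.

To enforce A.1, replace $g$ or $x$ by zero when its sup norm exceeds $\alpha$. In all three constructions below, the coordinates are subexponential with absolute constants, also after averaging over $\Sigma$. We choose the constant in $\alpha$ so that the probability of any replacement in $T$ rounds is at most $10^{-5}$.

Suppose an instance has per-draw replacement probability at most $1/12$. By Cauchy–Schwarz, truncation then keeps at least half the variance in every direction, so A.2 holds with $\kappa=\kappa_0$. Markov's inequality bounds the probability of drawing any other instance. We may therefore analyze the untruncated model, at a total cost of $10^{-3}$ in probability.

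In a hard round, write the two mean rewards as $\pm\mu f_t$, and let $\chi_t\in\{\pm1\}$ indicate the arm played.

**Lemma 3.3.** *Suppose that for every $t$, given that round $t$ is hard, $\mathbb Ef_t^2=1$, $\mathbb E|f_t|\ge0.6$, and $\mathbb E\chi_tf_t\le0.1$. Then the regret in hard rounds is at least $\mu T/8$ with probability at least $1/256$.*

*Proof.* This regret is $\mu\sum_{t\text{ hard}}(|f_t|-\chi_tf_t)\ge0$. Its mean is at least $\mu T/4$ and its second moment is at most $4\mu^2T^2$. Apply the Paley–Zygmund inequality. □

### 3.3 Three Lower Bounds

In this subsection, "worst-case regret" refers to instances satisfying A.1–A.2 with $K=2$, $s=3$, and $\kappa=\kappa_0$.

**Theorem 3.4.** *If $m\le c\sqrt d$, every $m$-projection learner has worst-case regret at least $cT/\ell$.*

*Proof.* Take $g=0$, $\psi=1/(3\alpha)$, and $\Sigma=I+V^\top V/r$ with $r=\lceil Cm\rceil$. Put $f_t=x_t^\top\theta/\sqrt2$ and $\mu=\sqrt2\psi$.

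The Gram matrices of Lemma 3.2 suffice to simulate the interaction and its regret. First draw all the values $x_t^\top\theta$. Whenever a direction is listed, draw its projections from their conditional Gaussian law. Lemma 3.2 gives $\mathrm{TV}(\mathbb P,\mathbb Q)\le10^{-3}$.

Under $\mathbb Q$, write $Y=[w,Z]$. The simulated vector in round $t$ has the law of $g'_t+Y^\top h_t/\sqrt r$, with independent standard Gaussian $g'_t$ and $h_t$. Its first coordinate is $\sqrt2f_t$, and before acting the learner sees only the other coordinates. Thus $\mathbb Ef_t^2=1$ and $\mathbb E|f_t|\ge2/\pi$. If $\Pi_Z$ projects onto the columns of $Z$, then
$$\mathbb E\chi_tf_t\le\mathbb E|\langle\Pi_Zw,h_t\rangle|/\sqrt r\le\sqrt{m/r}\le0.1.\tag{2}$$
Apply Lemma 3.3 under $\mathbb Q$, transfer to $\mathbb P$, and truncate. With probability at least $1/256-2\cdot10^{-3}>10^{-3}$, the instance is valid and the regret is at least $\mu T/8$. Averaging over instances proves the claim. □

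The proof gives the learner exact population covariances on its subspace. This is why additional samples do not help.

**Theorem 3.5.** *Let $m\le cd$. Every $m$-projection learner has worst-case regret at least*

*(a) $(c/\ell)\min\{L^{2/5}T^{3/5},L\sqrt T\}$, if $T\ge L$;*

*(b) $(c/\ell)(dT)^{2/3}/m$, if $\sqrt d\le m\le cd^{2/3}$ and $T\ge\sqrt d$.*

*Proof.* Fix a small constant $c_1$, and take $c\le c_1$. Suppose that $\bar r\in[L,L^2]$ and $\mu>0$ satisfy
$$\mu\le\frac{\sqrt{L/\bar r}}{3\alpha},\qquad c_1\bar r\ge100\min\{m,T\mu^2\}.\tag{3}$$
We first prove the lower bound
$$c\min\Big\{\mu T,\ \frac{L^2}{\ell\,\bar r\mu^2}\Big\}.\tag{4}$$

**Step 1: Instance.** Set $r=\lceil c_1\bar r\rceil$, $\eta=L/\bar r$, and $\psi=\mu/\sqrt\eta$. Let $g\sim N(0,I)$. Let $V$ have $r$ independent $N(0,B_\eta)$ rows, and let $x_t=V^\top h_t/\sqrt r$ with $h_t\sim N(0,I_r)$. With $w=V\theta/\sqrt\eta$, the hard arms have means $\pm\mu f_t$, where $f_t=\langle w,h_t\rangle/\sqrt r$.

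Call the second anchor arm *costly*. In the truncated instance, each pull of it costs at least $1/2$. Let $n=\lfloor c_1L/(\ell\psi^2)\rfloor$. Modify the learner so that, once it attempts an $(n+1)$-st costly pull, it always plays the first arm.

**Step 2: Simulation.** The pair $(w,V)$ is an ordinary block of type $(r,\eta,\sqrt\eta)$, with weight at most $4c_1$. The vectors $g_t$, with labels $(\psi g_t^\top\theta+\epsilon_t)/\sqrt{1+\psi^2}$, form a metered block with weight at most $c_1$. A query algorithm can simulate the modified learner and its hard-round regret by generating the round types, the $h_t$, and the remaining noise itself. Lemma 3.1 gives $\mathrm{TV}(\mathbb P,\mathbb Q)\le10^{-3}$.

**Step 3: Regret under $\mathbb Q$.** Now $w$ is standard Gaussian and independent of all query answers and of the metered block. Again $\mathbb Ef_t^2=1$ and $\mathbb E|f_t|\ge2/\pi$. If $r\ge100m$, then (2) holds with $Z=VA^\top$.

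Otherwise $r\ge100T\mu^2$. The learner depends on $w$ only through earlier hard-round rewards. Given all the $h_{t'}$, the posterior mean of $w$ has covariance $I-(I+J)^{-1}\preceq J$, where
$$J=\frac{\mu^2}r\sum_{t'<t,\ t'\text{ hard}}h_{t'}h_{t'}^\top .$$
Hence $(\mathbb E\chi_tf_t)^2\le\mathbb E[h_t^\top Jh_t]/r\le T\mu^2/r\le0.01$.

In both cases Lemma 3.3 applies. After transfer and truncation, with probability at least $10^{-3}$ the original learner either has regret at least $\mu T/8$ or makes more than $n$ costly pulls. This proves (4).

**Step 4: Parameters.** Use the following choices.

| Case | $\bar r$ | $\alpha\mu/c_1$ |
|---|---|---|
| (a), $L\le T\le L^6$ | $L^{4/5}T^{1/5}$ | $(L/T)^{2/5}$ |
| (a), $T\ge L^6$ | $L^2$ | $L/\sqrt T$ |
| (b) | $100m/c_1$ | $d^{2/3}/(mT^{1/3})$ |

Substitution shows that each row satisfies $\bar r\in[L,L^2]$ and (3), and that the minimum in (4) is $\mu T$. □

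**Theorem 3.6.** *If $m\le cd$, every $m$-hybrid learner has worst-case regret at least $(c/\ell)\min\{T^{2/3},\sqrt{LT}\}$.*

*Proof.* Let $n=\min\{T^{2/3},\sqrt{LT}\}$. Take $g=0$, $\Sigma=I$, $f_t=x_t^\top\theta$, and $\mu=\psi=c_1n/(\alpha T)$. Modify the learner so that it declares at most $\lfloor n\rfloor$ random rounds.

Its hard rounds can be simulated from an open block with $\lfloor n\rfloor$ rows and an ordinary block with $T$ rows, both with $\eta=1$ and $\rho\le\psi$. The total weight is at most $\psi^2(n+T/L)\le2c_1^2$. Since $\|A\theta\|^2\le\min\{1,\|Ae_j\|^2+\|Ae_{j'}\|^2\}$, Lemma 3.1 gives
$$\mathbb E_{\mathbb P}\|A\theta\|^2\le2/L+\mathrm{TV}(\mathbb P,\mathbb Q)\le0.01.\tag{5}$$

Consider a hard round that is not random, and let $A_t$ hold the directions listed when the learner acts. Given $\theta$ and the learner's view, the part of $x_t$ orthogonal to these directions is still standard Gaussian. So $f_t$ has conditional variance $1-\|A_t\theta\|^2$. In a random round, $\chi_t$ is independent of $f_t$. By the law of total variance and (5), $\mathbb E\chi_tf_t\le0.1$.

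By Lemma 3.3 and truncation, with probability at least $10^{-3}$ the original learner either has regret at least $\mu T/8$ or declares more than $n$ random rounds. Each random round costs at least $1/4$ in expectation, because it is an anchor round with probability $1/2$. □

For $T\le L^3$, this matches the $T^{2/3}$ rate of explore-then-commit with the Lasso [12], which needs only one direction after exploring.

The same instance separates combined schemes from pure ones. Consider a projection learner whose directions are independent of the data, or are all coordinate vectors. In the first case $\mathbb E\|A\theta\|^2=1/L$. In the second, it learns nothing about the pair until it selects $j$ or $j'$, so $\mathbb E\|A\theta\|^2\le2/L$. Taking $\psi=1/(3\alpha)$ then gives regret at least $cT/\ell$ whenever $L\ge200$.

## 4 PS-BANDIT ALGORITHM

We now match Theorems 3.4 and 3.5 with the Project-then-Select (PS) Bandit algorithm. §4.1 selects features from projections, §4.2 gives the algorithm, and §4.3 improves it for large budgets.

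Each estimator receives $N\le T$ iid samples $y_i=x_i^\top\beta+\epsilon_i$ with $\|x_i\|_\infty\le1$. We write $y=X\beta+\xi$ for the stacked system divided by $\sqrt N$, so the columns of $X$ have norm at most one. Listing $q$ reveals $Xq$. The symbol $\mathbb E_x$ denotes expectation over a fresh feature vector, and $\mathrm{clip}$ denotes truncation to $[-1,1]$.

### 4.1 Feature Selection from Projections

We first record a version of precision sampling [3].

**Lemma 4.1.** *From $O(\ell^2)$ inner products with a fixed $g\in\mathbb R^d\setminus\{0\}$, one can produce a set of $O(\ell)$ coordinates that contains each $j$ with probability at least $g_j^2/(8\|g\|^2)$.*

*Proof.* Draw $u_1,\dots,u_d$ independently and uniformly from $[d]$, and let $\tilde g_i=g_i\sqrt{d/u_i}$. Compute $\hat g=P^\top P\tilde g$, where $P$ is a Gaussian sketch with $\lceil C\ell^2\rceil$ rows (Lemma 5.1). Return the indices of the $\lceil20\ell\rceil$ largest entries of $|\hat g|$, together with one uniformly random index.

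The procedure is scale invariant, so assume $\|g\|=1$. The uniform index covers the case $g_j^2<1/d$. Otherwise $|\tilde g_j|\ge1$ with probability at least $g_j^2/2$. Since $\mathbb E[d/u_i]\le2\ell$, the independent event $\sum_{i\ne j}\tilde g_i^2\le4\ell$ has probability at least $1/2$.

On both events, $\|\tilde g\|^2\le5\ell\tilde g_j^2$. Lemma 5.1 then gives $\|\hat g-\tilde g\|_\infty\le|\tilde g_j|/4$ with probability at least $1/2$. In that case every $i$ with $|\hat g_i|\ge|\hat g_j|$ has $|\tilde g_i|\ge|\tilde g_j|/2$. There are at most $20\ell$ such indices, so $j$ is returned. □

**Theorem 4.2.** *Suppose $\|\beta\|_1\le b\le1$ with $b$ known. There is an estimator that lists at most $m$ directions, solves polynomially many convex quadratic programs, and returns $\hat\beta$ supported on selected features such that whp*
$$\mathbb E_x\big(x^\top(\hat\beta-\beta)\big)^2\le\tilde O\big(b^2d/m^2+b\sqrt{L/N}\big).$$

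*Proof.* Let $M=\lfloor m/(C\ell^3)\rfloor$ and $\varepsilon^2=b^2d/M^2+b\sqrt{d/(MN)}$. If $M=0$ or $\varepsilon\ge b$, the zero vector meets the bound. Otherwise let $p=\lceil b^2d/(M\varepsilon^2)\rceil$. Then $p\le M$ and $p\le2N\varepsilon^2\le2N$.

**Step 1: Deflation.** Split $[d]$ into $p$ groups of size at most $2d/p$, and select one uniformly random feature from each. Call this set $U$, and put $H=(I+X_UX_U^\top)^{-1}$. Since $\mathbb E[X_UX_U^\top\mid X]\succeq\frac p{2d}XX^\top$, Lemma 5.2 gives whp
$$\|H^{1/2}X\|^2\le\lambda:=2\gamma d/p,\qquad\text{where }\gamma=O(\ell).$$
Let $\zeta=X^\top H\xi$ and $\nu=C\sqrt{\ell/N}$. Both $H$ and $I-H$ are contractions, and $I-H$ has rank at most $p$. Subgaussian tails give $\|\zeta\|_\infty\le\nu$ and $\|(I-H)\xi\|^2\le p\nu^2$ whp.

**Step 2: Selection.** Write $\|z\|_H^2=z^\top Hz$ and $F(v)=\frac12\|y-Xv\|_H^2$. Start with $\mathcal S=\emptyset$ and repeat the following $O(M\ell)$ times. Let $v$ minimize $F$ over vectors supported on $\mathcal S$ with $\|v\|_1\le b$. Apply Lemma 4.1 to $g=X^\top H(y-Xv)$, and add the returned features to $\mathcal S$.

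The inner product $q^\top g=(Xq)^\top H(y-Xv)$ costs one direction. The total is therefore $O(M\ell^3)\le m$.

Call a step *good* if $\langle g,\beta_{\mathcal S^c}\rangle\le b\|g\|/\sqrt M$. Let $\Phi=\|\beta_{\mathcal S^c}\|_1$. At a step that is not good, $\Phi>b/\sqrt M$. By Cauchy–Schwarz, the expected decrease of $\Phi$ at such a step is at least
$$\frac{\sum_{j\notin\mathcal S}|\beta_j|g_j^2}{8\|g\|^2}\ge\frac{\langle g,\beta_{\mathcal S^c}\rangle^2}{8\Phi\|g\|^2}\ge\frac\Phi{8M}.$$
So the probability that none of the first $k+1$ steps is good is at most $\sqrt M(1-\frac1{8M})^k$. Whp some step is good.

**Step 3: Training error.** At a good step, let $e=\|X(\beta-v)\|_H$. Then $\|g\|\le\sqrt\lambda\,e+\sqrt d\,\nu$. Optimality of $v$ gives $\langle g,\beta_{\mathcal S}-v\rangle\le0$, so
$$F(v)-F(\beta)=\langle g,\beta-v\rangle-\frac{e^2}2\le\frac{b(\sqrt\lambda\,e+\sqrt d\,\nu)}{\sqrt M}-\frac{e^2}2\le\frac{b^2\lambda}{2M}+b\nu\sqrt{\frac dM}\le C\ell\varepsilon^2 .$$
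The last iterate $\hat v$ has no larger objective. Put $z=X(\beta-\hat v)$. The identity $F(\hat v)-F(\beta)=\frac12\|z\|_H^2+\langle\zeta,\beta-\hat v\rangle$ and the bound $|\langle\zeta,\beta-\hat v\rangle|\le2b\nu$ yield $\|z\|_H^2\le C\ell\varepsilon^2$.

**Step 4: Prediction error.** Return $\hat\beta=\hat v+\hat u$, where $\hat u=X_U^\top H(y-X\hat v)=X_U^\top Hz+\zeta_U$ is placed on the coordinates $U$. Then $X(\beta-\hat\beta)=Hz-(I-H)\xi$. Both $\|Hz\|$ and $\|X_U^\top Hz\|$ are at most $\|z\|_H$. Hence
$$\|X(\hat\beta-\beta)\|\le\|z\|_H+\sqrt p\,\nu,\qquad\|\hat\beta-\beta\|_1\le2b+\sqrt p\,\|z\|_H+p\nu .$$
Since $p\nu^2\le C\ell\varepsilon^2$, $p\le2N$, and $b^2/N\le\varepsilon^2$, Lemma 5.3(a) bounds the error by $C\ell^5\varepsilon^2$. □

Theorem 4.2 needs neither sparsity nor an eigenvalue condition. When both hold, restarts remove the term that does not vanish with $N$.

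**Corollary 4.3.** *Suppose $\|\beta\|_1\le1$, $\|\beta\|_0\le s$, $\mathbb Exx^\top\succeq\kappa I$, and $m\ge\ell^C\sqrt{sd/\kappa}$. With at most $m$ directions, one can find $\tilde\beta$ such that whp*
$$\|\tilde\beta-\beta\|_1\le b_0(N):=\min\{1,\ \ell^C(s/\kappa)\sqrt{L/N}\}.$$

*Proof.* Start with $\tilde\beta=0$ and $b=1$. Given $\|\tilde\beta-\beta\|_1\le b$, list $\tilde\beta$ and apply Theorem 4.2 to the responses $y_i-x_i^\top\tilde\beta$, using $\lfloor N/(C\ell)\rfloor$ fresh samples and $\lfloor m/(C\ell)\rfloor$ directions. Add the output to $\tilde\beta$ and keep the $s$ entries of largest magnitude.

This thresholding at most doubles the Euclidean error. The new $\ell_1$ error is therefore at most
$$\sqrt{8s/\kappa}\cdot\tilde O\big(b\sqrt d/m+b^{1/2}(L/N)^{1/4}\big),$$
which is at most $b/2$ while $b>b_0(N)$. At most $O(\ell)$ halvings are needed. □

### 4.2 PS-Bandit Algorithm

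> **PS-Bandit Algorithm**
>
> **Require:** $m$, $T$, $s$, $\kappa$, and an exploration length $N_0$. Each estimator call receives $\lfloor m/(C\ell)\rfloor$ directions.
>
> 1. Play uniformly for $N_0$ rounds, observing projections only. Compute $\tilde\beta$ by Corollary 4.3 and list it.
> 2. Set $\hat f_0=0$. For $i=0,1,\dots$, run an epoch of $2^i$ rounds:
>    - In each round, let $\hat\Delta_a=\max_{a'}\hat f_i(x_{t,a'})-\hat f_i(x_{t,a})$ and fix a maximizing arm. Play every other arm $a$ with probability $1/(K+\omega_i\hat\Delta_a)$, and the maximizer with the remaining probability. The value $\omega_i$ is given in Lemma 5.4.
>    - Apply Theorem 4.2 with $b=b_0(N_0)$ to this epoch's residuals $y_t-x_{t,a_t}^\top\tilde\beta$. Set $\hat f_{i+1}(x)=\mathrm{clip}(x^\top(\tilde\beta+\hat\beta))$.

**Theorem 4.4.** *Under A.1–A.2, if $m\ge\ell^C\sqrt{sd/\kappa}$, then PS-Bandit with a suitable $N_0$ has regret*
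$$\tilde O\Big(\frac{(\sqrt K\,sdT/\kappa)^{2/3}}m+\Big(\frac{KsL}\kappa\Big)^{2/5}T^{3/5}\Big).$$

*Proof.* Condition on the success of Corollary 4.3. Given the past, the samples within an epoch are iid. By Theorem 4.2, Lemma 5.4 applies with $\mathcal E(N)=\tilde O(b_0^2d/m^2+b_0\sqrt{L/N})$, where $b_0=b_0(N_0)$. The regret is thus at most
$$2N_0+\tilde O\Big(\frac{\sqrt K\,sdT}{\kappa\,m^{3/2}N_0^{1/2}}+\frac{(KsL/\kappa)^{1/2}\,T^{3/4}}{N_0^{1/4}}\Big).$$
Take $N_0$ to be the expression inside $\tilde O$ in the statement, rounded up. If it exceeds $T$, the claim is trivial. □

### 4.3 Improved Upper Bound for Large Budgets

With about $d^{2/3}$ directions, projections can also detect near cancellations between features. The next estimator uses this to rescale the problem repeatedly.

**Theorem 4.5.** *Suppose $\|\beta\|_1\le1$, $\|\beta\|_0\le s$, and $m\ge\ell^C(sd)^{2/3}$. There is an estimator that lists at most $m$ directions, runs in time $(dT)^{O(s)}$, and returns $\hat\beta$ in their span such that whp*
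$$\mathbb E_x\big(\mathrm{clip}(x^\top\hat\beta)-x^\top\beta\big)^2\le\tilde O(s^3L^2/N).$$

*Proof.* Let $\mathcal C_0$ be the set of $s$-sparse vectors in the unit $\ell_1$ ball with entries in $(sN)^{-1}\mathbb Z$. Then $\log|\mathcal C_0|=O(s\ell)$, and some $\beta^\circ\in\mathcal C_0$ has $\|\beta-\beta^\circ\|_1\le1/N$. Write $y=X\beta^\circ+\xi'$. With $\gamma$ from Lemma 5.2, set
$$M=\Big\lfloor\frac m{C\ell}\Big\rfloor,\qquad\delta=C\sqrt{\frac{s\ell}M},\qquad p=\lceil4\cdot10^{12}\gamma\delta^4d^2\rceil,\qquad\nu=C\sqrt{\frac{s\ell^2}N}.$$
Then $p=\tilde O(s^2L^2)$. The assumption on $m$ gives $p\le M$ and $Cs\ell\le M$.

The estimator keeps a candidate set $\mathcal C\subseteq\mathcal C_0$ and a list of *stored* elements of $\mathcal C_0$, each of which is a listed direction. Let $\Pi$ project onto the orthogonal complement of $\{Xv:v\text{ stored}\}$. The invariant at radius $\tau$ is
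$$\beta^\circ\in\mathcal C,\qquad\|\Pi Xv\|\le\tau\quad\text{for all }v\in\mathcal C.\tag{6}$$
It holds initially with $\mathcal C=\mathcal C_0$ and $\tau=1$. While $\tau\ge\tau_0:=10^3\nu(1+\delta\sqrt{2d})$, we run Steps 1–3 to halve $\tau$. There are $O(\ell)$ such stages, and each lists $p+2M+1$ directions, so the budget is respected.

The responses will affect the stages only through one chosen element $\hat v\in\mathcal C_0$ per stage. Given $X$ and the estimator's random seeds, there are therefore only $e^{O(s\ell^2)}$ possible projections $\Pi$. By a union bound, whp all of them satisfy
$$|\langle\Pi Xv,\xi'\rangle|\le\nu\|\Pi Xv\|\quad(v\in\mathcal C_0),\qquad\|(I-\Pi)\xi'\|^2\le\nu^2\operatorname{rank}(I-\Pi).\tag{7}$$

**Step 1: Rescale and deflate.** By the Kiefer–Wolfowitz theorem [16], there is a distribution $\pi$ on $\mathcal C$ such that $\Lambda=\mathbb E_\pi vv^\top$ has range $\operatorname{span}\mathcal C$ and $v^\top\Lambda^\dagger v\le d$ on $\mathcal C$. We compute one with the bound $2d$, which takes time polynomial in $|\mathcal C|$ and $d$. Put $R=(2d\Lambda)^{1/2}$ and $u_v=R^\dagger v$. Then $v=Ru_v$ and $\|u_v\|\le1$ on $\mathcal C$.

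Store $p$ independent draws from $\pi$ and update $\Pi$. Put $Y=\Pi XR$ and $S=Y^\top Y$. By (6), $\operatorname{tr}S\le2d\tau^2$. Apply Lemma 5.2 to the drawn vectors $\Pi_{\rm old}Xv/\tau$, and conjugate by the new $\Pi$, which annihilates them. This gives $\|S\|\le2\gamma d\tau^2/p$ whp. Since $\|S\|_F^2\le\|S\|\operatorname{tr}S$, the choice of $p$ yields
$$\delta^2\|S\|_F\le10^{-6}\tau^2,\qquad\delta\|Y\|\le10^{-3}\tau.\tag{8}$$

**Step 2: Sketch.** Draw independent Gaussian sketches $P,P'$ with $M$ rows. List the columns of $RP^\top$ and $RP'^\top$. For any $u$, the estimator can now compute
$$D(u)=\langle YP^\top Pu,\ YP'^\top P'u\rangle,\qquad G(u)=\langle y,\ YP^\top Pu\rangle .$$
Let $u$ be any of the vectors $u_v$ or $u_v-u_{v'}$ with $v,v'\in\mathcal C$, so that $\|u\|\le2$ and $\|Yu\|\le2\tau$. With $z=(P^\top P-I)u$ and $z'=(P'^\top P'-I)u$,
$$D(u)-\|Yu\|^2=(Su)^\top(z+z')+(Sz)^\top z'.$$
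We apply Lemma 5.1 with accuracy $\delta$ and a union bound over $e^{O(s\ell)}$ pairs of vectors. The first term is at most $8\delta\|Y\|\tau$ in absolute value. Applying the lemma to the rows of $S$ gives $\|Sz\|\le2\delta\|S\|_F$. Since $P'$ is independent of $P$, the second term is at most $4\delta^2\|S\|_F$. By (8), whp
$$\big|D(u)-\|Yu\|^2\big|\le0.01\tau^2.\tag{9}$$
By (6) and (7), $\|Y^\top\xi'\|^2=2d\,\mathbb E_\pi\langle\Pi Xv,\xi'\rangle^2\le2d\tau^2\nu^2$. Hence $\|Y^\top y\|\le\|Y\|\tau+\sqrt{2d}\,\tau\nu$. Lemma 5.1, (7), (8), and $\tau\ge\tau_0$ give whp, for all $v\in\mathcal C$,
$$\big|G(u_v)-\langle\Pi X\beta^\circ,\Pi Xv\rangle\big|\le\delta\|Y^\top y\|+\tau\nu\le0.002\tau^2.\tag{10}$$

**Step 3: Eliminate.** Let $\hat v$ minimize $D(u_v)-2G(u_v)$ over $\mathcal C$. By (9) and (10), this objective is within $0.014\tau^2$ of $\|\Pi X(v-\beta^\circ)\|^2-\|\Pi X\beta^\circ\|^2$. Hence $\|\Pi X(\hat v-\beta^\circ)\|^2\le0.03\tau^2$.

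Keep only the candidates with $D(u_v-u_{\hat v})\le0.1\tau^2$. By (9), $\beta^\circ$ is kept, and every kept $v$ has $\|\Pi X(v-\hat v)\|\le\tau/2$. Storing $\hat v$ restores (6) at radius $\tau/2$.

**Step 4: Output.** At the end, $k=O(p\ell)$ elements are stored. Let $\hat\beta$ be a least-squares fit in their span, so $X\hat\beta=(I-\Pi)y$. By (6) and (7),
$$\|X(\hat\beta-\beta^\circ)\|^2\le\tau_0^2+k\nu^2=\tilde O(s^3L^2/N).$$
The vector $\hat\beta$ is $sk$-sparse, so Lemma 5.3(b) completes the proof. □

**Corollary 4.6.** *Under A.1 alone, if $m\ge\ell^C(sd)^{2/3}$, some $m$-projection learner has regret $\tilde O(s^{3/2}L\sqrt{KT})$.*

*Proof.* Run only the epochs of PS-Bandit, with $\tilde\beta=0$ and the estimator of Theorem 4.5. Apply Lemma 5.4. □

### 4.4 Minimax Regret

**Theorem 4.7.** *Fix $s\ge3$, and let $K=2$, $\kappa=\kappa_0$, and $T\ge L$. Up to powers of $\ell$, with constants depending on $s$, the minimax regret of $m$-projection learners under A.1–A.2 is*
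$$\begin{cases}T,& m\le c\sqrt d,\\[2pt] L^{2/5}T^{3/5}+(dT)^{2/3}/m,&\ell^C\sqrt d\le m\le cd^{2/3},\\[2pt] \min\{L^{2/5}T^{3/5},\,L\sqrt T\},&\ell^Cd^{2/3}\le m\le cd.\end{cases}$$

*Proof.* The first case is Theorem 3.4 together with the trivial bound $2T$. Put $T_1=m^9/d^4$. Then $(dT)^{2/3}/m\le L^{2/5}T^{3/5}$ exactly when $T\le T_1$, and $L^{2/5}T^{3/5}\le L\sqrt T$ exactly when $T\le L^6$.

In the second case, $\sqrt d\le T_1\le L^6$. The lower bound is Theorem 3.5(a) for $T\le T_1$ and Theorem 3.5(b) for $T\ge T_1$. The upper bound is Theorem 4.4.

In the third case, $T_1\ge L^6$. The lower bound is Theorem 3.5(a). The upper bound is Theorem 4.4 for $T\le L^6$ and Corollary 4.6 otherwise. □

## 5 CONCLUSION AND FUTURE WORKS

**Conclusion.** Even with two arms and three relevant features, the exponent $2/3$ cannot be improved within the information pattern of LRP-Bandit while $m\ll d/T^{1/3}$. Without the full-dimensional stage, and in the setting of Theorem 4.7, about $\sqrt d$ directions are necessary and sufficient for learning. About $d^{2/3}$ are necessary and sufficient for regret that grows like $\sqrt T$.

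**Future works.** Our bounds match in $d$, $m$, and $T$, but we have not determined the optimal dependence on $s$, $K$, or $\kappa$. We also do not show that Theorem 3.6 is tight when $T>L^3$. Finally, the estimator of Theorem 4.5 runs in polynomial time only for fixed $s$.

## APPENDIX

**Lemma 5.1.** *Let $P$ be a Gaussian sketch with $M$ rows, that is, a matrix with iid $N(0,1/M)$ entries. For fixed $u,v$ and $1\le h\le M$, with probability at least $1-2e^{-h}$,*
$$|u^\top(P^\top P-I)v|\le C\sqrt{h/M}\,\|u\|\|v\|.$$

*Proof.* The quantity inside the absolute value is an average of $M$ iid centered variables with subexponential norm $O(\|u\|\|v\|)$. Apply Bernstein's inequality. □

**Lemma 5.2.** *Let $v_1,\dots,v_p\in\mathbb R^N$, $N\le T$, be independent with $\|v_i\|\le1$, and let $G=\sum_iv_iv_i^\top$. With $\gamma=\lceil C\ell\rceil$, whp $\mathbb EG\preceq\gamma(I+G)$.*

*Proof.* Let $J=(\mathbb EG+\gamma I)^{-1/2}$. The matrices $Jv_iv_i^\top J$, together with $\gamma$ copies of $J^2$, are independent and positive semidefinite. Each has norm at most $1/\gamma$, and their expectations sum to $I$. For such a family, the matrix Chernoff bound [24, Theorem 5.1.1] states that the sum is at least $I/2$ with probability at least $1-Ne^{-\gamma/8}$. On that event $\mathbb EG\preceq2G+\gamma I$. □

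**Lemma 5.3.** *In the regression setting of §4, with $\|\beta\|_1\le1$ and a given $k\ge1$, the following hold whp.*

*(a) For all $v$, $\ \mathbb E_x(x^\top v)^2\le2\|Xv\|^2+C\ell^4\|v\|_1^2/N$.*

*(b) For all $k$-sparse $v$, $\ \mathbb E_x(\mathrm{clip}(x^\top v)-x^\top\beta)^2\le2\|X(v-\beta)\|^2+Ck\ell^4/N$.*

*Proof.* We use [23, Theorem 1] for the squared loss. It implies that if a class of functions bounded by 2 has worst-case Rademacher complexity $\mathcal R_N$, then whp every $h$ in the class satisfies
$$\mathbb E_xh^2\le\frac2N\sum_ih(x_i)^2+C\Big(\ell^3\mathcal R_N^2+\frac\ell N\Big).$$
For (a), the unit $\ell_1$ ball has $\mathcal R_N\le\sqrt{2\log(2d)/N}$, and the inequality is homogeneous in $v$.

For (b), the clipped linear functions on a fixed support form a VC-subgraph class of dimension $O(k)$. Its empirical $L_2$ covering numbers are at most $(C/\varepsilon)^{Ck}$ [25, §2.6]. There are at most $d^k$ supports, so Dudley's bound gives $\mathcal R_N\le C\sqrt{k\ell/N}$. Clipping does not increase the empirical error. □

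The last lemma is the reduction of Simchi-Levi and Xu [22]. We prove the form that we use.

**Lemma 5.4.** *Suppose that, from $N$ iid samples collected by any fixed policy, an estimator returns a $[-1,1]$-valued predictor whose expected squared error under that policy is at most $\mathcal E(N)$. With $\omega_i=\sqrt{K/\mathcal E(2^i)}$, the epochs of PS-Bandit have total regret at most*
$$8+50\sum_{i:\,2^i\le T}2^i\sqrt{K\mathcal E(2^i)}.$$

*Proof.* Fix a context with mean rewards $f_a$ and gaps $\Delta_a$. Write $\hat f_{i,a}$ for the predictions in epoch $i$, and define
$$D_i=\max_a\big(|\hat f_{i,a}-f_a|-\Delta_a/2\big)\ge0 .$$
The estimated gaps then satisfy
$$\Delta_a/2-2D_i\le\hat\Delta_a\le3\Delta_a/2+2D_i.\tag{11}$$
Let $p_a$ be the playing probabilities in epoch $i$. Since $\sum_ap_a\hat\Delta_a\le K/\omega_i$, the regret on this context is at most $2K/\omega_i+4D_i$.

Put $e^2=\sum_ap_a(\hat f_{i+1,a}-f_a)^2$. Every arm has $1/p_a\le K+\omega_i\hat\Delta_a$, so
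$$|\hat f_{i+1,a}-f_a|\le e\sqrt{K+\omega_i\hat\Delta_a}\le\tfrac18\big(K/\omega_i+\hat\Delta_a\big)+2\omega_ie^2 .$$
Use (11) and take expectations over the history and a fresh context. This gives $\mathbb ED_{i+1}\le\frac14\mathbb ED_i+3\sqrt{K\mathcal E(2^i)}$. Since $D_0\le1$,
$$\sum_i2^i\,\mathbb ED_i\le2+12\sum_i2^i\sqrt{K\mathcal E(2^i)}.$$
Summing the per-round regret bounds proves the claim. □
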